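# A Sharp Threshold for Mining Event Periodicity from Sparse Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**—Li, Wang and Han proved that, given infinitely many randomly sampled observations of a periodically mixing event, no candidate period outscores the true one. Their theorem allows ties and gives no sample size. We determine how many observations period detection needs, including the leading constant. The answer depends on a *pair information* $I$, which measures how much two observations at the same phase reveal about the period. Assume that $I$ and the fraction of visible timestamps are bounded below, and that the observations are drawn uniformly from a sufficiently long time window. Then, as the least period $T_0$ grows, an algorithm that knows neither $T_0$ nor $I$ recovers $T_0$ with probability tending to one from $(1+\varepsilon)\sqrt{2T_0\ln T_0/I}$ observations. No method can lower the constant 2 in the worst case. For random behaviors with a prime period, we also find the optimal success probability throughout the transition, and the same algorithm attains it. The results cover symbolic sequences and sequences without negative samples.

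**Index Terms**—Periodicity, Incomplete Observations, Sample Complexity, Sharp Threshold

## 1 Introduction

Many recurring events are watched only occasionally. A tag on an animal has a small battery, and a phone reveals its position only when it is used. Whoever collects such data needs to know how many observations it takes to find the period.

Li, Wang and Han [1] model an event as a periodically mixing binary process whose timestamps are recorded independently at a fixed positive rate. They fold the timeline modulo a candidate $T$. Their score $\gamma(T)$ is the total variation distance between the phases of the positive and of the negative observations. Their main result [1, Theorem 2] states that, with probability one,
$$\lim_{n\to\infty}\gamma(T)\le\lim_{n\to\infty}\gamma(T_0)\quad\text{for all }T,$$
where $n$ is the length of the time window. Their Theorem 3 is the analogue without negative samples.

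This inequality does not identify $T_0$. If the event probabilities repeat as $(0.9,0.1,0.8,0.2)$, then $T_0=4$, yet $\gamma(2)$ and $\gamma(4)$ both tend to $0.7$. It also says nothing about finite samples. The following example suggests that a sample can be informative even when it misses almost every phase.

**EXAMPLE 1.** *An event repeats exactly, with a large prime period $T_0$, and occurs at half of the phases. Among $m$ scattered observations, about $\lambda=m^2/(2T_0)$ pairs have timestamps congruent modulo $T_0$, and all these pairs agree. For a wrong candidate with as many congruent pairs, one expects complete agreement with probability $2^{-\lambda}$. There are about $T_0$ candidates to rule out. This suggests a threshold at $m\approx\sqrt{2T_0\log_2T_0}$.*

We prove such a threshold for noisy and dependent events. Our contributions are as follows.

1. We give a periodicity measure that, from $m$ observations, identifies with probability tending to one every period
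$$T_0\le(1-\varepsilon)\,\frac{I\,m^2}{4\ln m}$$
(Theorem 1). We assume that the pair information $I$ and the visible fraction are bounded below, and that the window is long. For processes with summable covariances, $n\gg m^4\ln^{10}m$ suffices. For periodically mixing processes, every sufficiently large $n$ suffices.
2. We show that no method achieves this guarantee with $1+\varepsilon$ in place of $1-\varepsilon$. For random behaviors with a prime period, the optimal success probability follows a Gaussian curve, which our measure attains when $n\ge m^5$ (Theorem 2).
3. Under the hypotheses of [1, Theorems 2 and 3], we obtain exact identification with probability one, once $m$ is large enough for the given behavior. The recording probabilities may be mixing instead of independent (Corollary 1).

Section 2 sets up the model. Section 3 introduces the measure and proves its validity, and Section 4 shows how to compute it. Section 5 proves optimality. Sections 6 and 7 discuss related work and conclude.

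## 2 Problem Formulation

### 2.1 Periodic Behaviors and Observations

Let $A$ be a finite alphabet. The process $X(t)$ takes values in $A\cup\{\bot\}$, where $\bot$ means that nothing can be seen at time $t$. Binary events have $A=\{0,1\}$. If negative samples are unavailable, then $A=\{1\}$.

**DEFINITION 1 (Periodic Behavior).** *The process has behavior $p=(p_0,\dots,p_{T_0-1})$ if $\mathbf P(X(t)=a)=p_{t\bmod T_0}(a)$ for all $t$ and all $a\in A$, and $T_0$ is the least such period. Its visible fraction is $\bar p=T_0^{-1}\sum_{k,a}p_k(a)$, assumed positive. The process is periodically mixing if, for some multiple $T_1$ of $T_0$, each sequence $(X(jT_1+k))_{j\ge0}$ is stationary and mixing.*

A *record* is a realization $x(0),\dots,x(n-1)$. Let $S=\{t<n:x(t)\ne\bot\}$.

**PROBLEM 1.** *Timestamps $t_1,\dots,t_m$ are drawn uniformly from $S$ without replacement. Given them and the symbols $y_i=x(t_i)$, find $T_0$.*

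Suppose instead that each timestamp is probed independently with probability $\rho$, as in [1]. Conditioning on the number of observations and listing them in random order gives Problem 1.

Throughout, $\ell=\ln m$, the letter $q$ denotes a prime, and $m$ is large. We assume $\bar p\ge\beta$ for a constant $\beta>0$ and put $K=4/\beta$. Implied constants depend only on $|A|$, $\beta$ and the other parameters declared fixed.

### 2.2 Pair Information

For a candidate $T$ and $0\le k<T$, define the *folded behavior* and the *pair table* by
$$v^T_k(a)=\frac1{\bar p\,T_0}\sum_{j=0}^{T_0-1}p_{(k+jT)\bmod T_0}(a),\qquad Q_T(a,a')=\frac1T\sum_{k=0}^{T-1}v_k^T(a)v_k^T(a').$$
For nonnegative tables on $A\times A$, let
$$D(x\|y)=\sum_{a,a'}\Big[x\ln\frac xy-x+y\Big](a,a'),$$
with $0\ln0=0\ln(0/0)=0$. This divergence is homogeneous of degree one and lower semicontinuous. It is positive unless $x=y$.

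**DEFINITION 2 (Pair Information).** *For $T_0\ge2$, let $I(p)=\min_{q\mid T_0}D(Q_{T_0}\|Q_{T_0/q})$.*

**LEMMA 1.**

*(a) If $T\nmid T_0$, there is a prime $q\mid T$ with $v^T_k=v^{T/q}_{k\bmod T/q}$ for all $k$.*

*(b) $I(p)>0$.*

*(c) For $q\mid T$, the pair $(Q_T,Q_{T/q})$ lies in the compact set $\mathcal K$ of pairs $(x,y)$ with $0\le x,y\le K^2$ and $x^2\le K^2y$ entrywise. The function $D$ is continuous on $\mathcal K$. In particular, $I(p)=O(1)$.*

*Proof:* The vector $v_k^T$ is the average of $p/\bar p$ over the residue class of $k$ modulo $\gcd(T,T_0)$. For (a), choose $q$ dividing $T$ to a higher power than it divides $T_0$. Then $\gcd(T/q,T_0)=\gcd(T,T_0)$.

For any $q\mid T$, the average of $v^T$ over the $q$ lifts of a residue modulo $T/q$ is $v^{T/q}$. Hence
$$\operatorname{tr}(Q_T-Q_{T/q})=\frac1T\sum_{k,a}\big(v_k^T(a)-v^{T/q}_{k\bmod T/q}(a)\big)^2.$$
This is positive for $T=T_0$, since $T_0$ is the least period. This proves (b).

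Write $\langle\cdot\rangle$ for the average over lifts. Since $0\le v\le K$,
$$\langle v(a)v(a')\rangle\le K\min\{\langle v(a)\rangle,\langle v(a')\rangle\}\le K\sqrt{\langle v(a)\rangle\langle v(a')\rangle}.$$
Jensen's inequality gives $Q_T\le K\sqrt{Q_{T/q}}$. Continuity is in question only where an entry of $y$ vanishes. There it follows from $-y/e\le x\ln(x/y)\le x\ln(K^2/x)$. □

### 2.3 Two Examples

**EXAMPLE 2 (Binary Events).** *Let $T_0$ be prime and let both symbols be visible. Then $I(p)$ is the mutual information between two independent observations at a common, uniformly random phase. If the event probability is $(1\pm\Delta)/2$, with the two signs equally frequent, then*
$$I=\tfrac12\big[(1+\Delta^2)\ln(1+\Delta^2)+(1-\Delta^2)\ln(1-\Delta^2)\big].$$
*The case $\Delta=1$ gives $I=\ln2$, as in Example 1.*

**EXAMPLE 3 (No Negative Samples).** *Let $T_0$ be prime and $A=\{1\}$. Then $I(p)=(1+\chi)\ln(1+\chi)-\chi$, where $\chi$ is the variance of the numbers $p_k(1)$ divided by their squared mean.*

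## 3 The Proposed Method

### 3.1 A Collision Measure of Periodicity

Short candidates produce many congruent pairs, and we thin these by coloring. Give each observation an independent string of random bits. For $T\le m^2$, let $B_T\ge1$ be the least power of two with $TB_T\ge m^2/\ell^2$. The *color* of an observation, for this $T$, consists of its first $\log_2B_T$ bits.

For a prime $q\mid T$, define two tables:

- $C(a,a')$ counts the pairs $i<j$ of equal color with $t_i\equiv t_j\pmod T$ and $(y_i,y_j)=(a,a')$.
- $C'(a,a')$ is the same count with congruence modulo $T/q$.

If folding by $T$ reveals nothing beyond folding by $T/q$, then $C$ should resemble $C'/q$. We therefore set
$$G(T,q)=D\big(C\,\big\|\,1+C'/q\big),\qquad\Gamma(T)=\min_{q\mid T}G(T,q),$$
where $1$ is added to every entry. Put $\Gamma(1)=\infty$. Our estimate is
$$\widehat T=\max\{T\le m^2:\Gamma(T)\ge L\},\qquad L=2\ell+(\ln\ell)^2.\tag{1}$$

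### 3.2 Validity under Random Observation

Dependence in the process enters only through one condition on the record. Let
$$u_k^T(a)=\frac T{|S|}\,\#\{t\in S:t\equiv k\ (\mathrm{mod}\ T),\ x(t)=a\},$$
and write $\|w\|=T^{-1}\sum_{k,a}|w_k(a)|$.

**DEFINITION 3 (Regular Record).** *A record is $m$-regular if $n\ge m^4$, $|S|\ge\bar pn/2$, and $\|u^T-v^T\|\le\ell^{-5}$ for all $T\le m^2$.*

**LEMMA 2.**

*(a) If $X$ is periodically mixing, then for each $m$, with probability one, the record is $m$-regular for all large $n$.*

*(b) Let $T_0\le m^2$ and $\tau\ge1$. Suppose that $\sum_s|\mathrm{Cov}(\mathbf 1_{X(t)=a},\mathbf 1_{X(s)=a})|\le\tau$ for all $t$ and $a$. Then the record is $m$-regular except with probability $O(\tau m^4\ell^{10}/n)$.*

*Proof:* Put $\tilde u^T=u^T|S|/n$. For $n\ge m^4$, it suffices to show that
$$\|\tilde u^T-\bar pv^T\|\le\beta\ell^{-5}/4\quad\text{for all }T\le m^2.$$
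Indeed, the case $T=1$ gives $\big||S|/n-\bar p\big|\le\beta\ell^{-5}/4$. Regularity then follows from $\|v^T\|=1$.

For (a), every power of a mixing shift is ergodic. Birkhoff's theorem along progressions of difference $TT_1$ gives $\tilde u^T\to\bar pv^T$ almost surely, for each $T$.

For (b), we may assume that $n$ exceeds a large multiple of $m^4\ell^{10}$. Along a progression of difference $T$, the means of any $T_0$ consecutive indicators average to the corresponding entry of $\bar pv^T$. So each entry of $\tilde u^T$ has bias at most $T(T_0+1)/n\le2m^4/n$, which is negligible. Its variance is at most $2\tau T/n$. Thus $\mathbb E\|\tilde u^T-\mathbb E\tilde u^T\|^2=O(\tau m^2/n)$. Apply Markov's inequality and sum over $T\le m^2$. □

Now fix an $m$-regular record. Sampling with replacement changes the law of the sample by at most $m^2/|S|=O(m^{-2})$ in total variation. We make this change once, for the whole sample, and use it in Lemmas 3 and 4.

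Fix $T\le m^2$ and $q\mid T$, and put $N=TB_T$ and $\lambda=m(m-1)/(2N)$. Then $m^2/\ell^2\le N\le m^2$. A *bin* is a residue modulo $T$ together with a color. A *class* is a residue modulo $T/q$ together with a color, so it consists of $q$ bins.

Let $b_i$ be the bin of observation $i$. The pairs $Z_i=(b_i,y_i)$ are i.i.d., and
$$\mathbf P(Z_i=(b,a))=u_b(a)/N,$$
where $u_b$ is $u^T$ at the residue of $b$. Regularity gives $\sum_au_b(a)\le2n/|S|\le K$. So each bin has probability at most $K/N$, and each class at most $Kq/N$. A bar denotes the average over a class. In particular, $\bar u$ is given by $u^{T/q}$.

The main step is a tail bound for wrong candidates with the exact exponent.

**LEMMA 3.** *Let $T\nmid T_0$, and let $q$ be as in Lemma 1(a). Then*
$$\mathbf P(G(T,q)\ge L)\le\ell^{O(1)}e^{-L}+O(m^{-3}).$$

*Proof:* Put $\Lambda=\ell^3$ and $\delta(b)=\sum_a|u_b(a)-\bar u_b(a)|$. Lemma 1(a) and regularity give $N^{-1}\sum_b\delta(b)\le2\ell^{-5}$.

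*Step 1 (A good event).* We use the following Chernoff bound. If $\xi_1,\dots,\xi_m\in[0,B]$ are adapted and have conditional means at most $\mu/m$, then
$$\mathbf P\Big(\sum_j\xi_j\ge x\Big)\le(e\mu/x)^{x/B}\qquad(x\ge\mu).\tag{2}$$
It follows from $\mathbb E[e^{s\xi_j/B}\mid\text{past}]\le\exp((e^s-1)\mu/(mB))$ with $s=\ln(x/\mu)$.

Call an observation a *repeat* if its bin has been hit before. Call it a *late repeat* if its bin has been hit at least twice before. Let $\mathcal E$ be the event that all of the following hold.

- (E1) There are fewer than $\Lambda$ repeats.
- (E2) There are at most 3 late repeats.
- (E3) Fewer than $16q$ pairs $i<j$ lie in a common class with $i$ a repeat.
- (E4) $\sum_i\delta(b_i)\le2e^2Km\ell^{-5}$.

For (E1), apply (2) with $B=1$, $\mu=K\ell^2$ and $x=\Lambda$.

For (E2), stop counting once (E1) has failed. Until then, a late repeat has conditional probability at most $K\Lambda/N$. Apply (2) with $B=1$, $\mu=K\ell^5/m$ and $x=4$.

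For (E3), let $\xi_j$ be $1/q$ times the number of earlier repeats in the class of $j$. Stop counting once (E1) or (E2) has failed. Until then, each bin holds at most 4 repeats, so $\xi_j\le4$. The conditional mean of $\xi_j$ is at most $K\Lambda/N$. Apply (2) with $B=4$, $\mu=K\ell^5/m$ and $x=16$.

For (E4), apply (2) with $B=2K$, $\mu=2Km\ell^{-5}$ and $x=e^2\mu$.

Together these give $\mathbf P(\mathcal E^c)=O(\ell^{20}/m^4)=O(m^{-3})$.

*Step 2 (Linearizing the score).* Let $C_\circ$ and $C'_\circ$ count only those pairs in $C$ and $C'$ whose earlier member is not a repeat. On $\mathcal E$, summing over all entries,
$$\sum(C-C_\circ)\le9,\qquad\sum C\le2\Lambda,\qquad\sum(C'-C'_\circ)/q\le16.\tag{3}$$

Let $\mathcal R$ consist of $0$ and the integer powers of $1+1/\Lambda$ that lie in $[m^{-2},4\Lambda]$. There are $\ell^{O(1)}$ tables $r:A\times A\to\mathcal R$. For each of them, put
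$$W(r)=\sum_{a,a'}\big[C_\circ\ln r-(r-1)C'_\circ/q\big](a,a').$$

Write $E=1+C'/q$. Its entries lie in $[1,m^2]$. On $\mathcal E$, we can choose such a table $r$ with $C/E\le r\le(1+1/\Lambda)C/E$ entrywise. Then
$$G(T,q)\le\sum\big[C\ln r-(r-1)E\big]+\sum C/\Lambda.$$
We have $\ln r\le\ln(4\Lambda)$ and $-(r-1)\le1$. So (3) gives, on $\mathcal E$,
$$G(T,q)\le\max_rW(r)+O(\ln\ell).\tag{4}$$

*Step 3 (A supermartingale).* Fix $r$. If bin $b$ was hit before step $j$ and its first symbol was $a_0$, put $h_j(b,a)=r(a_0,a)-1$. Otherwise put $h_j(b,a)=0$. Define
$$F_j=\big(1+h_j(Z_j)\big)\exp\big(-\bar h_j(Z_j)\big).$$
Then $\prod_jF_j=e^{W(r)}$. Both $\bar u$ and $\bar h_j$ are constant on each class, so
$$\mathbb E[F_j\mid\text{past}]=\frac1N\sum_{b,a}\bar u\,(1+\bar h_j)e^{-\bar h_j}+\frac1N\sum_{b,a}(u-\bar u)\,h_j\,e^{-\bar h_j}.$$
The first term is at most 1, because $(1+x)e^{-x}\le1$. In the second, $|h_j|\le4\Lambda$, $\bar h_j\ge-1$, and $h_j$ vanishes on bins not yet hit. So the second term is at most
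$$\kappa_j=\frac{4e\Lambda}N\sum_{i<j}\delta(b_i).$$

It follows that $\mathbb E\exp(W(r)-\sum_j\kappa_j)\le1$. By (E4), $\sum_j\kappa_j\le8e^3K$ on $\mathcal E$. Markov's inequality gives $\mathbf P(\mathcal E,\ W(r)\ge x)=O(e^{-x})$. Sum over $r$ and use (4). □

There are at most $m^2$ candidates, and $e^{-L}=m^{-2}e^{-(\ln\ell)^2}$. Hence
$$\mathbf P\big(\Gamma(T)\ge L\text{ for some }T\le m^2\text{ with }T\nmid T_0\big)=o(1).\tag{5}$$
To treat the true period, we need the typical size of the tables.

**LEMMA 4.** *Entrywise,*
$$\mathbb EC=\lambda\big(Q_T+O(\ell^{-5})\big),\qquad\mathbb E[C'/q]=\lambda\big(Q_{T/q}+O(\ell^{-5})\big),$$
$$\operatorname{Var}C=O(\lambda),\qquad\operatorname{Var}(C'/q)=O(\lambda/q+\ell^4/m).$$
*Moreover, $C$ is within $O(\ell^4/m)$ in total variation of a table of independent Poisson variables with the same means.*

*Proof:* The means are $\lambda$ times the pair tables formed from $u^T$ and $u^{T/q}$. Regularity gives the first two formulas.

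Two observations share a class with probability at most $Kq/N$, and three with probability at most $(Kq/N)^2$. Disjoint pairs are independent. Hence
$$\operatorname{Var}C'=O(m^2q/N+m^3q^2/N^2).$$
The same bound holds for $C$ with $q$ replaced by 1. Since $m^3/N^2\le\ell^4/m$, the variance bounds follow.

For the last claim we use [2, Theorem 2]. Suppose that each indicator $J_\alpha$ is independent of the family of indicators outside a neighborhood $\mathcal N_\alpha\ni\alpha$. That theorem bounds the total variation distance from independent Poisson variables with the same means by an absolute constant times
$$\sum_\alpha\sum_{\alpha'\in\mathcal N_\alpha}\mathbb EJ_\alpha\,\mathbb EJ_{\alpha'}+\sum_\alpha\sum_{\alpha'\in\mathcal N_\alpha\setminus\{\alpha\}}\mathbb E[J_\alpha J_{\alpha'}].$$
Apply it to the indicators, indexed by $(i,j,a,a')$, that make up $C$. Call two of them neighbors if they share an observation. Both sums are $O(m^3/N^2)$. □

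We can now state the main guarantee.

**THEOREM 1.** *Fix $A$ and $\beta,I_0,\varepsilon\in(0,1)$. There is a sequence $\delta_m\to0$ with the following property. Let $p$ be any behavior with $T_0\ge2$, $\bar p\ge\beta$, $I(p)\ge I_0$ and*
$$T_0\le(1-\varepsilon)\frac{I(p)\,m^2}{4\ln m}.\tag{6}$$
*Then, on every $m$-regular record, the estimate (1) equals $T_0$ with probability at least $1-\delta_m$.*

*Proof:* By Lemma 1(c), $T_0\le m^2$ for large $m$. By (5), it suffices to show that $\Gamma(T_0)\ge L$ with probability $1-o(1)$. Take $T=T_0$.

If $T_0\ge m^2/\ell^2$, then $N=T_0$, and (6) gives
$$\lambda I(p)\ge\Big(1-\frac1m\Big)\frac{2\ell}{1-\varepsilon}.\tag{7}$$
Otherwise $N<2m^2/\ell^2$, so $\lambda\ge\ell^2/5$, and (7) again holds for large $m$. In both cases $\lambda=\Omega(\ell)$.

The function $D$ is lower semicontinuous everywhere, and it is continuous on the compact set $\mathcal K$. So there is an $\eta>0$ such that
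$$D(x\|y)\ge D(Q\|Q')-\varepsilon I_0/2$$
whenever $(Q,Q')\in\mathcal K$ and the nonnegative pair $(x,y)$ is entrywise within $\eta$ of $(Q,Q')$.

Apply Lemma 4 and Chebyshev's inequality. The pair $(C/\lambda,(1+C'/q)/\lambda)$ is within $\eta$ of $(Q_{T_0},Q_{T_0/q})$ for all $q\mid T_0$ simultaneously, except with probability
$$O\Big(\frac1\lambda+\sum_{q\mid T_0}\Big(\frac1{\lambda q}+\frac{\ell^4}m\Big)\Big)=O\Big(\frac{\ln\ell}\ell\Big).$$
Here we used that $T_0$ has $O(\ell)$ prime factors. Outside the exceptional event, homogeneity gives $\Gamma(T_0)\ge(1-\varepsilon/2)\lambda I(p)$. By (7), this exceeds $L$ for large $m$. All estimates are uniform in $p$ and in the record. □

For large $T_0$, solving (6) for $m$ gives the sample size $(1+\varepsilon')\sqrt{2T_0\ln T_0/I(p)}$, with $\varepsilon'\to0$ as $\varepsilon\to0$.

### 3.3 Dependent Gaps and Missing Negative Samples

We return to the setting of [1]. There, timestamp $t$ is recorded with a random probability $d_t$, and the $d_t$ are i.i.d.

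**COROLLARY 1.** *Let $X$ be periodically mixing with $T_0\ge2$. Let $(d_t)$ be a stationary mixing sequence in $[0,1]$ with positive mean, independent of $X$. Given both, record each timestamp $t$ independently with probability $d_t$. Fix any $m$ that is sufficiently large in terms of $p$ and $\mathbb Ed_0$. For each $n$, apply (1) to $\lceil\ln^2n\rceil$ independent samples of $m$ recorded observations. With probability one, the majority answer is $T_0$ for all large $n$.*

*Proof:* Replace every unrecorded symbol by $\bot$. A product of independent mixing processes is mixing, so the new process is periodically mixing. Its behavior is $(\mathbb Ed_0)\,p$, which has the same $T_0$ and the same pair information. That information is positive by Lemma 1(b).

By Theorem 1, for large $m$ each run is correct with probability at least $3/4$ on any $m$-regular record. By Lemma 2(a), almost surely the record is $m$-regular for all large $n$. Given such a record, Hoeffding's inequality shows that the majority errs with probability at most $e^{-(\ln n)^2/8}$. Apply the Borel–Cantelli lemma. □

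Taking $A=\{0,1\}$ covers the setting of [1, Theorem 2]. Taking $A=\{1\}$, with zeros replaced by $\bot$, covers that of [1, Theorem 3].

## 4 Algorithm

The tables for all $m^2$ candidates can be built together.

1. For each pair $i<j$, factor $|t_i-t_j|$ and list its divisors $d\le m^2$.
2. For each such $d$, and each of the $O(\ell)$ color lengths at which the two observations agree, increment a counter indexed by $d$, the color length and $(y_i,y_j)$.
3. Obtain the prime factors of all $T\le m^2$ by a sieve. Read off $C$ and $C'$ from the counters, and evaluate (1).

**Time complexity.** An integer below $n$ has $n^{o(1)}$ divisors, and it can be factored in expected time $n^{o(1)}$ [3]. The expected running time is therefore $m^2n^{o(1)}$. When $n$ is polynomial in $m$, this is almost linear in the number of candidates.

## 5 Optimality of the Threshold

We now show that the constant in (6) is optimal, and we describe the transition itself.

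Fix the law $\nu$ of a random nonnegative vector $(w(a))_{a\in A}$ with $|w|=\sum_aw(a)\le1$. Assume that $w$ is not almost surely constant. Let $\pi(a)=\mathbb Ew(a)$, discard symbols with $\pi(a)=0$, and put $\bar\pi=\sum_a\pi(a)$. Define
$$Q(a,a')=\frac{\mathbb E[w(a)w(a')]}{\bar\pi^2},\qquad Q'(a,a')=\frac{\pi(a)\pi(a')}{\bar\pi^2},$$
$$I_\nu=D(Q\|Q'),\qquad V_\nu=\sum_{Q>0}Q\ln^2\frac Q{Q'}.$$
Both $I_\nu$ and $V_\nu$ are positive, because $Q(a,a)>Q'(a,a)$ for some $a$.

**DEFINITION 4 (Random Instance).** *Let $P=\Theta(m^2/\ell)$. Choose $T_0$ uniformly among the primes in $[(1-\ell^{-2/3})P,\ P]$. Draw $p_0,\dots,p_{T_0-1}$ independently from $\nu$. Given these, let the $X(t)$ be independent, with $\mathbf P(X(t)=a)=p_{t\bmod T_0}(a)$. Probe each $t<n$ independently with probability $\rho=m/(\bar\pi n)\le1$.*

The expected number of observations is $m$. With probability tending to one, $p$ is not constant, so its least period is $T_0$. Chebyshev's inequality gives
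$$\bar p=\bar\pi+O_{\mathbf P}(P^{-1/2}),\qquad Q_{T_0}=Q+O_{\mathbf P}(P^{-1/2}),\qquad Q_1=Q'+O_{\mathbf P}(P^{-1/2}).\tag{8}$$
In particular, $I(p)\to I_\nu$ in probability. In this section, put $\lambda=m^2/(2P)=\Theta(\ell)$.

Let $\mathbf P_T$ be the law of the data given $T_0=T$. Let $\mathbf P_0$ be the law under which the timestamps independently show $a$ with probability $\rho\pi(a)$, and otherwise show nothing. Put $R_T=d\mathbf P_T/d\mathbf P_0$.

**LEMMA 5.** *For each prime $T$ in Definition 4 there is a number $\lambda_T\in[0,m^2/(2T)]$ such that, uniformly in $T$, $n$ and $|s|\le1/2$,*
$$\ln\mathbb E_TR_T^s=\lambda_T\Big(sI_\nu+\frac{s^2}2V_\nu+O(|s|^3)\Big)+o(1).$$

*Proof:* If $n<T$, then $\mathbf P_T=\mathbf P_0$, and we take $\lambda_T=0$. Otherwise let $n_k$ be the number of $t<n$ with $t\equiv k\pmod T$. Put $\mu=2m/(\bar\pi T)=O(\ell/m)$, so that $\rho\le\rho n_k\le\mu$.

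Different residues are independent under both laws, so $R_T=\prod_kR_{T,k}$. If residue $k$ shows the symbols $a_1,\dots,a_j$, then
$$R_{T,k}=\mathbb E_\nu\Bigg[\prod_{i=1}^j\frac{w(a_i)}{\pi(a_i)}\cdot\Big(1-\frac{\rho(|w|-\bar\pi)}{1-\rho\bar\pi}\Big)^{n_k-j}\Bigg].$$
The last factor is 1, plus a mean-zero term of size $O(\mu)$, plus $O(\mu^2)$. Therefore
$$R_{T,k}=\begin{cases}1+O(\mu^2),&j=0,\\ 1+O(\mu),&j=1,\\ (Q/Q')(a_1,a_2)\,(1+O(\mu)),&j=2,\\ O\big((\min_a\pi(a))^{-j}\big),&j\ge3.\end{cases}$$

Let $f_s(x)=x^{1+s}-1-(1+s)(x-1)$. This function is $O((x-1)^2)$ near 1 and $O(1+x^2)$ everywhere. Since $\mathbb E_0R_{T,k}=1$,
$$\mathbb E_TR_{T,k}^s=\mathbb E_0R_{T,k}^{1+s}=1+\mathbb E_0f_s(R_{T,k}).$$
Under $\mathbf P_0$, residue $k$ shows $j$ symbols with probability at most $\mu^j/j!$. So all $j\ne2$ together contribute $O(\mu^3)$. The residue shows exactly $(a,a')$, in time order, with probability $\binom{n_k}2\rho^2\pi(a)\pi(a')(1+O(\mu))$. Hence
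$$\mathbb E_0f_s(R_{T,k})=\binom{n_k}2\frac{m^2}{n^2}\,\psi(s)+O(\mu^3),\qquad\psi(s)=\sum Q'f_s(Q/Q').$$

Taylor expansion gives $\psi(s)=sI_\nu+s^2V_\nu/2+O(|s|^3)$. Take logarithms and sum over $k$. The total error is $O(T\mu^3)=o(1)$. Finally, $n_k-1\le n/T$, so $\lambda_T=(m/n)^2\sum_k\binom{n_k}2$ is at most $m^2/(2T)$. □

Let $\Phi$ be the standard normal distribution function.

**THEOREM 2.** *In the random instance of Definition 4, suppose that*
$$\frac{\lambda I_\nu-2\ln m}{\sqrt{\lambda V_\nu}}\longrightarrow z\in[-\infty,\infty].$$

*(a) For any window lengths $n$, every method, even one that knows $\nu$, $P$ and $\rho$, finds $T_0$ with probability at most $\Phi(z)+o(1)$.*

*(b) If $n\ge m^5$, the estimate (1), computed with the actual number of observations in place of $m$, finds $T_0$ with probability $\Phi(z)+o(1)$.*

*Proof:* (a) We may assume $z<\infty$. The prime number theorem, with error term $O(P/\ln^2P)$, shows that the number $J$ of possible periods is $\Omega(m^2\ell^{-8/3})$. Put $\theta=m^2e^{-(\ln\ell)^2}$, so that $\theta/J\to0$. For any estimate $\widetilde T$,
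$$\mathbf P_T(\widetilde T=T)\le\mathbf P_T(R_T>\theta)+\theta\,\mathbf P_0(\widetilde T=T).$$
Averaging over $T$ bounds the success probability by $\max_T\mathbf P_T(R_T>\theta)+\theta/J$.

Take a maximizing $T$ for each $m$. We have $\lambda_T\le\lambda+O(\ell^{1/3})$. It suffices to consider subsequences along which $\lambda_T/\lambda\to\alpha\in[0,1]$. Apply Lemma 5 with $s=t/\sqrt{\lambda V_\nu}$ for each fixed real $t$. Convergence of the moment generating functions gives, under $\mathbf P_T$,
$$\frac{\ln R_T-\lambda_TI_\nu}{\sqrt{\lambda V_\nu}}\Rightarrow\mathcal N(0,\alpha).$$

If $\alpha=1$, we use $\liminf(\ln\theta-\lambda_TI_\nu)/\sqrt{\lambda V_\nu}\ge-z$, which gives $\limsup\mathbf P_T(R_T>\theta)\le\Phi(z)$. Suppose that $\alpha<1$. Since $z<\infty$, we have $\lambda I_\nu\le2\ell+O(\sqrt\ell)$. So $\ln\theta-\lambda_TI_\nu=\Omega(\ell)$, and the probability tends to zero.

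(b) Let $M$ be the number of observations. Given $T_0$, the counts in different residues are independent. Their sum has mean $m$ and variance $O(m+m^2/P)$, so $M=m+O_{\mathbf P}(\sqrt m)$.

Apply Lemma 2(b) conditionally on $p$, with $\tau=1$ and $\beta=\bar\pi/2$. With probability tending to one, the record is $2m$-regular, and hence $M$-regular. Condition on $T_0$, $p$, the record and $M$. Then (5) applies. It remains to find the probability that $\Gamma(T_0)$ reaches the threshold in (1), which is $2\ell+o(\sqrt\ell)$.

For $T=T_0$ there is one color, and the only prime divisor is $q=T_0$. Also $M(M-1)/(2T_0)=\lambda+O(\ell^{1/3})$. Lemma 4 and (8) now give three facts.

- The entries of $C$ with $Q=0$ have mean $O(\ell^{-4})$, so they vanish with probability tending to one.
- Up to $o(1)$ in total variation, the other entries are independent Poisson variables with means $\lambda Q+O(\ell^{1/3})$.
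- $1+C'/q=\lambda Q'+O_{\mathbf P}(\ell^{1/3})$.

All entries of $Q'$ are positive. Taylor expansion therefore yields
$$\Gamma(T_0)=\lambda I_\nu+\sum_{Q>0}(C-\lambda Q)\ln\frac Q{Q'}+o_{\mathbf P}(\sqrt\ell).$$
The sum, divided by $\sqrt{\lambda V_\nu}$, is asymptotically standard normal. So the threshold is reached with probability $\Phi(z)+o(1)$. □

**COROLLARY 2.** *No method satisfies the guarantee of Theorem 1 with $1+\varepsilon$ in place of $1-\varepsilon$ in (6). This holds for every $\varepsilon>0$, whenever $\beta<\bar\pi$ and $I_0<I_\nu$ for some $\nu$ as above.*

*Proof:* Take $P=(1+\varepsilon/2)I_\nu m^2/(4\ell)$ and $n=m^5$, so that $z=-\infty$. As in the proof of Theorem 2(b), with probability tending to one the instance meets the hypotheses of the modified guarantee, with $M$ observations. Such a method would then succeed with probability tending to one, contradicting Theorem 2(a). □

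**EXAMPLE 4.** *Let each phase carry an independent fair bit, repeated without noise. With $m$ observations, the threshold period is asymptotic to $m^2/(4\log_2m)$. Discarding the negative samples leaves about $m/2$ observations and changes $I$ from $\ln2$ to $2\ln2-1$. The threshold period then shrinks by the factor $4\ln2/(2\ln2-1)\approx7.18$. This quantifies, for these behaviors, the benefit of negative samples reported in [1].*

## 6 Related Work

The model and the folding approach come from [1]. Schmidtke and Vetter [4] test a fully observed sequence of independent binary variables for an unspecified fixed period. Sun, Hart and Genton [5] and Vogt and Linton [6] estimate integer periods from complete sequences. Hall, Reimann and Rice [7] and Castillo [8] estimate the real period of a smooth function. Our behaviors need not be smooth, and at the threshold almost all phases are never observed.

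The closest results on sample size come from property testing. Ergün, Muthukrishnan and Sahinalp [9] test periodicity with roughly a square-root number of samples. Lachish and Newman [10] show that one-sided nonadaptive testing of whether a string of length $n$ is periodic takes $\Theta(\sqrt{n\log n})$ queries. Barton et al. [11] treat strings with wildcards. Thus the square-root scale, and its logarithmic factor, already appear in testing exact periodicity with chosen queries. Our results concern recovery of the least period from passive, noisy observations. To our knowledge, the leading constant, the role of the pair information and the transition curve are new.

Several of our tools are classical. Counting coincidences to find a period goes back to the cryptanalysis of Kasiski and Friedman [12]. Collision statistics are standard in uniformity testing [13], where sharp constants are known for a single test on a known domain [14]. Step 3 of Lemma 3 is an instance of testing by betting [15]. The change of measure in Theorem 2(a) is that of Verdú and Han [16]. Its Gaussian refinement parallels the normal approximation in channel coding [17].

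## 7 Conclusion

When the pair information and the visible fraction are bounded below and the window is long, period detection has a sharp worst-case threshold at $\sqrt{2T_0\ln T_0/I}$ observations. A collision measure attains it without knowledge of the behavior.

Three questions remain open here. We have not treated pair information that tends to zero. We do not claim that the window length in Lemma 2 is optimal. Finally, the lower bound uses prime periods, and particular behaviors with composite periods may need fewer observations.
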